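\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Eb}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\TV}{TV}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{Detection and Reconstruction Thresholds for Noisy\\ Hypergraph Projections: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a binomial random $d$-uniform hypergraph and replace each hyperedge by a clique. Retain each resulting edge with probability $p$, and insert every other pair with probability $q$. Gong, Li and Xu determined when the hypergraph can be detected, partially reconstructed, and almost exactly reconstructed from this graph. We give a short, self-contained proof of their theorem. It includes the noiseless impossibility theorem of Bresler, Guo, Polyanskiy and Yao, which they use as a black box. The main observation is that Fano's inequality rules out partial reconstruction once it is applied only to the cliques of the projection. All the remaining reconstruction lower bounds follow from one likelihood comparison.
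\end{abstract}

\section{Introduction}

Many networks record group interactions only through the pairs that they contain. A co-authorship graph, for example, shows who has worked with whom, but not which teams wrote the papers. Several methods have been proposed for inferring the groups from such data \cite{YPP21,WK24}, and random hypergraphs provide a setting in which one can say exactly when this is possible.

Bresler, Guo and Polyanskiy \cite{BGP24} initiated the study of this question for a random $d$-uniform hypergraph with average degree of order $n^{\delta}$. Together with Yao \cite{BGPY25}, they showed that without noise almost all hyperedges can be recovered if $\delta<\frac{d-1}{d+1}$, and almost none if $\delta>\frac{d-1}{d+1}$. Gong, Li and Xu \cite{GLX25} allowed both missing and spurious edges, and found the thresholds for detection and for reconstruction. Morgan and Guo \cite{MG26} later gave a sufficient condition for reconstruction when the hyperedges have several sizes.

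The algorithms in \cite{GLX25} simply count edges and list cliques. Most of the work lies in the lower bounds, which take five separate arguments. Detection is treated by a second moment calculation and Talagrand's inequality. For reconstruction, the case $p=o(1)$ uses a generalized Fano inequality, the case of large $q$ uses a Bayesian argument, and the case $p=1-\Omega(1)$ uses an enumeration of hypergraphs with comparable posterior weight. The case $\delta>\frac{d-1}{d+1}$ is quoted from \cite{BGPY25}. The proof there establishes concentration of the number of cliques, and then counts pairs of hypergraphs with the same projection and a large overlap.

In this work, we prove the whole theorem, including the quoted case, with three short arguments for the lower bounds.
\begin{itemize}
\item For $\delta>\frac{d-1}{d+1}$, we compare the entropy of the hypergraph with that of its projection. This comparison appears in \cite[Section~2.4]{BGPY25}, where it excludes only almost-exact reconstruction and is set aside for that reason. Our new step is to use, within Fano's inequality, the fact that only cliques can be hyperedges. The comparison then excludes partial reconstruction as well. It needs just a first moment bound on cliques, which the analysis of the algorithm requires anyway.
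\item One inequality between the likelihoods with and without a given hyperedge covers the three cases $p=o(1)$, $p=1-\Omega(1)$ and large $q$.
\item For detection, two applications of a one-line exponential moment bound replace Talagrand's inequality and the integration of tail estimates.
\end{itemize}
The only outside tools are the Chebyshev, Cauchy--Schwarz and Efron--Stein inequalities and the basic properties of Shannon entropy.

\section{Model definition and main results}

Fix an integer $d\geq3$, and put $m=\binom d2$ and $N=\binom nd$. We identify graphs and hypergraphs on $[n]$ with their edge sets. The letters $\Psi,\Phi$ denote $d$-subsets of $[n]$, and $K_\Psi$ is the set of the $m$ pairs inside $\Psi$. Logarithms are natural, and $n$ is always sufficiently large.

\begin{defn}\label{def-model}
Fix constants $0\leq\delta<1$, $0\leq\alpha\leq1$ and $\beta\leq\alpha$, and let
\[
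s=n^{-(d-1)+\delta+o(1)},\qquad p=n^{-1+\alpha+o(1)},\qquad q=n^{-1+\beta+o(1)},\qquad q\leq p\leq1\,.
\]
Let $(X_\Psi)$ be independent $\operatorname{Ber}(s)$ variables. The hidden hypergraph and its projection are
\[
\cH=\{\Psi:X_\Psi=1\}\qquad\text{and}\qquad G=\bigcup_{\Psi\in\cH}K_\Psi\,.
\]
Given $\cH$, the observed graph $A$ contains each pair independently, with probability $p$ for pairs in $G$ and probability $q$ for all others. We write $\Pb$ for this model. In the null model $\Qb$, the graph $A$ is Erd\H{o}s--R\'enyi with edge probability $q$.
\end{defn}

The following is \cite[Theorem~2.2]{GLX25}. The success criteria are those of that paper, and are recalled in Definitions~\ref{def-detection} and~\ref{def-reconstruction}. Set
\[
\delta_*=\frac{d-1}{d+1}\,,\qquad \beta_*=\frac{d-2}{d}+\frac{2\delta}{d(d-1)}\,.
\]

\begin{thm}\label{thm-main}
In the model of Definition~\ref{def-model}, the following hold.
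\begin{enumerate}
\item[(1)] (Detection) Weak detection is impossible if $\beta>2(\delta+\alpha)-1$. Strong detection is possible in polynomial time if $\beta<2(\delta+\alpha)-1$ and the model is nondegenerate, meaning that
\begin{equation}\label{eq-nondegenerate}
p-q=n^{-1+\alpha+o(1)}\qquad\text{and}\qquad\alpha+\delta>0\,.
\end{equation}
\item[(2)] (Partial reconstruction) Partial reconstruction is impossible if $p=o(1)$, or $\delta>\delta_*$, or $\beta>\beta_*$. It is possible in polynomial time if $p=\Omega(1)$, $\delta<\delta_*$ and $\beta<\beta_*$.
\item[(3)] (Almost-exact reconstruction) Almost-exact reconstruction is impossible if $p=1-\Omega(1)$, or $\delta>\delta_*$, or $\beta>\beta_*$. It is possible in polynomial time if $p=1-o(1)$, $\delta<\delta_*$ and $\beta<\beta_*$.
\end{enumerate}
\end{thm}

The revised version of \cite{GLX25} assumes $d\geq3$ and $0\leq\beta<\alpha$, and then \eqref{eq-nondegenerate} holds automatically. An earlier version does not state these hypotheses, but conditions of this kind are necessary. Indeed, if $p=q$ then $A$ has the same law in both models, and if $d=2$ then the noiseless projection reveals $\cH$ for every $\delta$.

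All the proofs use the expected number of hyperedges through a given pair,
\[
r=s\tbinom{n-2}{d-2}=n^{-1+\delta+o(1)}=o(1)\,.
\]
A pair $e$ lies in $G$ with probability $1-(1-s)^{r/s}$. This formula and double counting give
\begin{equation}\label{eq-r}
r/2\leq\Pb(e\in G)\leq r\qquad\text{and}\qquad r\tbinom n2=msN\,.
\end{equation}

\subsection{The detection threshold}

\begin{defn}\label{def-detection}
A test of $\Pb$ against $\Qb$ based on $A$ achieves \emph{strong detection} if its two error probabilities sum to $o(1)$, and \emph{weak detection} if they sum to $1-\Omega(1)$.
\end{defn}

Item~(1) of Theorem~\ref{thm-main} consists of the next two propositions, which are proved in Sections~\ref{sec-test} and~\ref{sec-tv}. The test is the edge count of \cite{GLX25}, and takes time $O(n^2)$.

\begin{proposition}\label{prop-test}
Assume \eqref{eq-nondegenerate} and $\beta<2(\delta+\alpha)-1$, and let $\Delta=(p-q)\Eb|G|$. The test that chooses $\Pb$ when $|A|>q\binom n2+\Delta/2$ achieves strong detection.
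\end{proposition}

\begin{proposition}\label{prop-tv}
If $\beta>2(\delta+\alpha)-1$, the two laws of $A$ satisfy $\TV(\Pb,\Qb)=o(1)$. Hence the error probabilities of any test sum to at least $1-o(1)$.
\end{proposition}

\subsection{The reconstruction threshold}

\begin{defn}\label{def-reconstruction}
The \emph{loss} of a possibly randomized estimator $\widehat{\cH}=\widehat{\cH}(A)$ is $\Eb|\widehat{\cH}\triangle\cH|/(sN)$. \emph{Partial reconstruction} means loss $1-\Omega(1)$, and \emph{almost-exact reconstruction} means loss $o(1)$. We write $R$ for the smallest possible loss.
\end{defn}

The empty estimator shows that $R\leq1$. Both thresholds come from comparing $s$ with the probability that $m$ independent edges form a given clique, since
\begin{equation}\label{eq-thresholds}
\frac{q^m}{s}=n^{m(\beta-\beta_*)+o(1)}\qquad\text{and}\qquad\frac{r^m}{s}=n^{(m-1)(\delta-\delta_*)+o(1)}\,.
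\end{equation}
We state our results in terms of these ratios. They hold for arbitrary $0\leq q\leq p\leq1$, and are proved in Sections~\ref{sec-clique}, \ref{sec-noise} and~\ref{sec-dense}. The first concerns the clique estimator $\widehat{\cH}=\{\Psi:K_\Psi\subset A\}$ used in \cite{BGPY25,GLX25}, which takes time $O(n^d)$.

\begin{proposition}\label{prop-clique}
If $q^m=o(s)$ and $r^m=o(s)$, the clique estimator has loss $1-p^m+o(1)$.
\end{proposition}

\begin{proposition}\label{prop-noise}
We always have $R\geq(1-p)^m$. If $q^m\geq2s$, then $R=1$.
\end{proposition}

\begin{proposition}\label{prop-dense}
If $M:=r^m/s\to\infty$, then $R\geq1-O(1/\log M)$.
\end{proposition}

These imply Items~(2) and~(3) of Theorem~\ref{thm-main}. By \eqref{eq-thresholds}, Proposition~\ref{prop-clique} gives both positive statements. Proposition~\ref{prop-noise} gives $R=1-o(1)$ when $p=o(1)$ or $\beta>\beta_*$, and $R=\Omega(1)$ when $p=1-\Omega(1)$. Proposition~\ref{prop-dense} gives $R=1-o(1)$ when $\delta>\delta_*$.

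\section{Proof of Proposition~\ref{prop-test}}\label{sec-test}

We use the following case of the Efron--Stein inequality \cite[Section~3.1]{BLM13}: if a function of $N$ independent $\operatorname{Ber}(s)$ variables changes by at most $m$ when one variable is flipped, then its variance is at most $m^2sN$. The function $|G|$ has this property, so $\Var|G|\leq m^2sN\leq2m\,\Eb|G|$ by \eqref{eq-r}.

Under $\Qb$, the count $|A|$ has mean $q\binom n2$ and variance at most $qn^2$. Under $\Pb$ and given $G$, it is a sum of independent indicators with total mean $q\binom n2+(p-q)|G|$, and this mean also bounds its conditional variance. Therefore $\Eb_\Pb|A|=q\binom n2+\Delta$ and
\[
\Var_\Pb|A|\leq qn^2+\Delta+(p-q)^2\Var|G|\leq qn^2+(2m+1)\Delta\,.
\]
By \eqref{eq-nondegenerate} and \eqref{eq-r}, $\Delta=n^{\alpha+\delta+o(1)}\to\infty$. Chebyshev's inequality bounds each error probability by
\[
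O\big(qn^2/\Delta^2+1/\Delta\big)=n^{1+\beta-2(\alpha+\delta)+o(1)}+o(1)=o(1)\,.
\]

\section{Proof of Proposition~\ref{prop-tv}}\label{sec-tv}

For any fixed graph $F$ we have $|G\cap F|\leq\sum_\Psi X_\Psi|K_\Psi\cap F|$ and $s\sum_\Psi|K_\Psi\cap F|=r|F|$. Since $e^x\leq1+2x$ on $[0,1]$, independence gives
\begin{equation}\label{eq-mgf}
\Eb\,e^{t|G\cap F|}\leq\prod_\Psi\big(1+2st|K_\Psi\cap F|\big)\leq e^{2tr|F|}\qquad\text{for }0\leq t\leq1/m\,.
\end{equation}

The hypothesis and $\beta\leq\alpha$ force $\beta<1$, so $0<q<1$. Put
\[
\lambda=\frac{(p-q)^2}{q(1-q)}\leq\frac{p^2}{q}=n^{2\alpha-1-\beta+o(1)}\,.
\]
As $r^2n^2=n^{2\delta+o(1)}$, the hypothesis gives $\lambda=o(1)$ and $\lambda r^2n^2=o(1)$.

We compute the second moment of the likelihood ratio as in \cite{GLX25}. This ratio is $L(A)=\Eb_G\prod_{e\in G}\ell_e(A)$, where $\ell_e(A)$ equals $p/q$ if $e\in A$ and $(1-p)/(1-q)$ otherwise. Under $\Qb$ the variables $\ell_e$ are independent, with mean $1$ and second moment $1+\lambda$. If $G'$ is an independent copy of $G$, then
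\[
\Eb_\Qb[L^2]=\Eb\,(1+\lambda)^{|G\cap G'|}\leq\Eb\,e^{2\lambda r|G'|}\leq e^{4\lambda r^2\binom n2}=1+o(1)\,.
\]
The first inequality is \eqref{eq-mgf}, applied conditionally on $G'$ with $t=\lambda$ and $F=G'$. The second is \eqref{eq-mgf} for $G'$, with $t=2\lambda r$ and $F$ the complete graph. By Cauchy--Schwarz,
\[
2\TV(\Pb,\Qb)=\Eb_\Qb|L-1|\leq\big(\Eb_\Qb[L^2]-1\big)^{1/2}=o(1)\,.
\]

\section{Proof of Proposition~\ref{prop-clique}}\label{sec-clique}

For the rest of the paper, fix a $d$-set $\Psi$ and write $\Pb_i=\Pb(\,\cdot\mid X_\Psi=i)$ for $i=0,1$. We bound the probability of a false clique by recording how the other hyperedges meet $\Psi$. This method is due to \cite{BGP24}, and the estimate for each intersection is a form of the one in \cite[Section~5]{GLX25}. We formulate the bound so that it applies on both sides of the threshold.

\begin{lemma}\label{lem-clique}
Let $\theta=\max\{q,r,s^{1/m}\}$, and define $\varepsilon\in(0,1]$ by $\max\{q,r\}=\varepsilon^{d-2}\theta$. Then
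\[
\Pb_0(K_\Psi\subset A)=O(\varepsilon\theta^m)\,.
\]
\end{lemma}

\begin{proof}
Generate the edges of $A$ outside $G$ from an independent Erd\H{o}s--R\'enyi graph $Z$ with edge probability $q$, so that $A\subset G\cup Z$. Call a set $S\subset\Psi$ with $2\leq|S|\leq d-1$ \emph{active} if $S=\Phi\cap\Psi$ for some $\Phi\in\cH$, or if $S$ is an edge of $Z$. Different sets are active independently, because these events involve disjoint families of variables.

Let $k=|S|$ and $t=\frac{d-k}{d-2}$. Then $k=2t+d(1-t)$, so $\binom k2\leq t+m(1-t)$ by convexity. Since $sn^{d-2}=O(r)=O(\varepsilon^{d-2}\theta)$, $s\leq\theta^m$ and $\theta\leq1$, we have
\[
sn^{d-k}=(sn^{d-2})^t\,s^{1-t}=O\big(\varepsilon^{d-k}\theta^{\,t+m(1-t)}\big)=O\big(\varepsilon\theta^{\binom k2}\big)\,.
\]
Thus $S$ is active with probability at most $sn^{d-k}+q\mathbf 1_{\{k=2\}}=O\big(\varepsilon\theta^{\binom k2}\big)$.

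If $X_\Psi=0$ and $K_\Psi\subset A$, the active sets cover all $m$ pairs of $\Psi$. There are $O(1)$ covering families. Each satisfies $\sum_S\binom{|S|}2\geq m$, so its members are all active with probability $O(\varepsilon\theta^m)$.
\end{proof}

Under the hypotheses of Proposition~\ref{prop-clique}, $\theta^m=s$ and $\varepsilon=o(1)$. By symmetry and Lemma~\ref{lem-clique}, the loss of the clique estimator is
\[
\Pb_1(K_\Psi\not\subset A)+\frac{1-s}{s}\,\Pb_0(K_\Psi\subset A)=1-p^m+o(1)\,.
\]

\section{Proof of Proposition~\ref{prop-noise}}\label{sec-noise}

The quantity $\Eb|\widehat{\cH}\triangle\cH|$ is a sum of $N$ error probabilities, one for each $X_\Phi$. Each is minimized by guessing the more likely value given $A$. By symmetry, with $\pi=\Pb(X_\Psi=1\mid A)$,
\begin{equation}\label{eq-bayes}
sR=\Eb\min\{\pi,1-\pi\}=\sum_a\min\big\{s\Pb_1(A=a),\,(1-s)\Pb_0(A=a)\big\}\,.
\end{equation}

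To compare the two likelihoods we reveal all the other hyperedges, a standard device in group testing and related problems (see \cite{AJS19}). The variables $(X_\Phi)_{\Phi\neq\Psi}$ have the same law under $\Pb_0$ and $\Pb_1$. Condition on them, and let $D$ be the set of pairs in $K_\Psi$ that lie in no other hyperedge. The two conditional laws of $A$ are product measures that differ only on $D$, where the edge probability is $q$ under $\Pb_0$ and $p$ under $\Pb_1$. For any graph $a$, with the convention $0^0=1$,
\[
q^{|a\cap K_\Psi|}\cdot p^{|D\cap a|}(1-p)^{|D\setminus a|}\leq q^{|D\cap a|}(1-q)^{|D\setminus a|}\,.
\]
Multiplying by the common factor from the pairs outside $D$ and averaging, we obtain
\[
q^{|a\cap K_\Psi|}\,\Pb_1(A=a)\leq\Pb_0(A=a)\,.
\]
As $s\leq\frac12$, the last minimum in \eqref{eq-bayes} equals $s\Pb_1(A=a)$ whenever $q^{|a\cap K_\Psi|}\geq2s$. Hence
\[
R\geq\Pb_1\big(q^{|A\cap K_\Psi|}\geq2s\big)\,.
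\]
This event contains the event $A\cap K_\Psi=\emptyset$, which has $\Pb_1$-probability $(1-p)^m$. If $q^m\geq2s$, it is certain. This proves both claims.\footnote{For large $q$, the revised version of \cite{GLX25} also uses a posterior bound of order $s/q^m$ (see Remark~2.3 there), and we claim no novelty for that case. The simplification is that the same comparison settles both conditions on $p$.}

\section{Proof of Proposition~\ref{prop-dense}}\label{sec-dense}

An estimator that sees $G$ can simulate $A$, so we may assume $p=1$ and $q=0$, that is, $A=G$. Write $\Ent$ for Shannon entropy and $h(x)=-x\log x-(1-x)\log(1-x)$. Adding the inequalities $x\log(y/x)\leq y-x$ and $-(1-x)\log(1-x)\leq x$ gives
\begin{equation}\label{eq-h}
h(x)\leq x\log(1/y)+y\qquad\text{for }0\leq x\leq1\text{ and }y>0\,.
\end{equation}
We estimate $\Ent(\cH\mid G)$ from both sides.

For the lower bound, note that $\Ent(\cH)=Nh(s)\geq sN\log(1/s)$. Subadditivity over pairs, \eqref{eq-h} with $y=r$, and \eqref{eq-r} give
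\[
\Ent(G)\leq\tbinom n2\big(r\log(1/r)+r\big)=msN\big(\log(1/r)+1\big)\,.
\]
Since $G$ is a function of $\cH$ and $M=r^m/s$,
\begin{equation}\label{eq-lower}
\Ent(\cH\mid G)=\Ent(\cH)-\Ent(G)\geq sN(\log M-m)\,.
\end{equation}

For the upper bound, let $\eta=\min\{\pi,1-\pi\}$, so that $\Eb\eta=sR$ by \eqref{eq-bayes}. Let $C$ be the event $K_\Psi\subset G$. Outside $C$ the set $\Psi$ cannot be a hyperedge, so $\eta=0$. Lemma~\ref{lem-clique}, now with $\theta=r$ and $\varepsilon=1$, gives $\Pb(C)\leq s+O(r^m)=O(sM)$. Applying \eqref{eq-h} with $y=1/M$ on the event $C$ only, we get
\begin{equation}\label{eq-fano}
\Ent(X_\Psi\mid G)=\Eb\big[h(\eta)\mathbf 1_C\big]\leq sR\log M+\frac{\Pb(C)}{M}=s\big(R\log M+O(1)\big)\,.
\end{equation}
This is Fano's inequality conditioned on $C$; see \cite{SC19} for conditional forms of that inequality in general.

By subadditivity and symmetry, $\Ent(\cH\mid G)\leq N\Ent(X_\Psi\mid G)$. Comparing \eqref{eq-lower} with \eqref{eq-fano} yields
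\[
\log M-m\leq R\log M+O(1)\,.
\]
Thus $R\geq1-O(1/\log M)$, which completes the proof of Proposition~\ref{prop-dense} and of Theorem~\ref{thm-main}.

\end{document}
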